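\documentclass[11pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}{Claim}

\newcommand{\PLS}{\textsf{PLS}}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cen}{\mathrm{cen}}
\newcommand{\spr}{\mathrm{sp}}
\newcommand{\const}{\mathrm{const}}
\newcommand{\Eord}{E_{\mathrm{ord}}}
\newcommand{\Elock}{E_{\mathrm{lock}}}
\newcommand{\Esim}{E_{\mathrm{sim}}}
\allowdisplaybreaks

\title{Topological Distance Games with Identical Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a topological distance game, agents occupy nodes of a graph, and their influence on one another decays with distance according to a function~$f$.
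We study the case where every agent has inherent utility~$1$ for every other agent, so that an instance is just an unweighted connected graph and a number of agents.
We prove that finding a jump stable assignment in such a game is \PLS-complete for $f(k)=1/k$.
The difficulty is explained by the number $S_f(m)$ of distinct sums of $m$ values from $f(1),\dots,f(m)$.
For every~$f$, the worst-case length of the jump dynamics is polynomially bounded if and only if $S_f$ is.
If $S_f(m)\ge 2^{m^{\Omega(1)}}$ and consecutive values of $f$ differ by at least an inverse polynomial, then finding a jump stable assignment is \PLS-hard under reductions with polynomial advice.
Under the same assumptions, some initial assignments on $m$ nodes are $2^{m^{\Omega(1)}}$ beneficial jumps away from stability.
We also confirm a conjecture of Bullinger and Suksompong on exponential dynamics with acyclic friendship graphs.
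\end{abstract}

\section{Introduction}

You join a team that has just moved into a sprawling office building, where anyone may take any free desk.
Nobody on the team has favorites or rivals, and everyone simply wants to be close to the others.
Whenever someone notices a free desk that serves this purpose better than her current one, she moves there.
How long will it take until the team has settled?
If a manager with a floor plan steps in, can she find an arrangement in which nobody wants to move?

This scenario is the simplest case of the \emph{topological distance games (TDGs)} of \citet{BS24}.
In a TDG, agents are placed on distinct nodes of a topology graph.
Each agent adds up her inherent utilities for the others, scaled by a decreasing function~$f$ of their distance from her.
An assignment is \emph{jump stable} if no agent gains by moving to an empty node.
Bullinger and Suksompong showed that under symmetric utilities such an assignment always exists, but is \PLS-complete to find.

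Their hardness proof places the agents on two cliques and copies the edge weights of a \textsc{Max Cut} instance into the utilities.
The difficulty therefore comes from exponentially large utilities, just as in hedonic games, and distance has no part in it.
With utilities in $\{-1,0,1\}$, a symmetric game on cliques settles after $O(n^2)$ jumps, where $n$ is the number of agents.
Bullinger and Suksompong note themselves that instances borrowed from hedonic games make no use of~$f$.
This leaves a basic question about the model: is distance, the feature that sets TDGs apart, a source of difficulty on its own?

To answer this question, we remove the preferences altogether and let every agent have inherent utility~$1$ for every other agent.
We call such agents \emph{identical}.
It turns out that distance alone can be as hard as any local search problem, and that an additive property of~$f$ tells us when the agents are guaranteed to settle quickly.

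\subsection{Our Results}

Let $S_f(m)$ be the number of distinct sums of $m$ values from $f(1),\dots,f(m)$, with repetitions allowed.
In Section~\ref{sec:warmup}, we observe that $S_f$ yields an upper bound on the number of beneficial jumps, and we estimate $S_f$ for several functions.

Section~\ref{sec:hard} contains our main result (Theorem~\ref{thm:main}).
For the reciprocal function $f(k)=1/k$, finding a jump stable assignment of identical agents on a connected topology is \PLS-complete.
In other words, the following problem is \PLS-complete although its input has no weights: given a connected graph, choose $n$ nodes whose sum of reciprocal pairwise distances cannot be increased by exchanging one node.
The proof applies to every $f$ such that $S_f(m)\ge 2^{m^{\Omega(1)}}$ and $f(k)-f(k+1)$ is at least inverse polynomial in~$k$.
In this generality, the reduction uses polynomial advice.
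No advice is needed if the values of $f$ are efficiently computable fractions with polynomially bounded denominators.

In Section~\ref{sec:dynamics}, we turn to the maximum number $T_f(m)$ of consecutive beneficial jumps by identical agents on a connected topology with at most $m$ nodes.
For \emph{every} distance factor function, we show that
\[
T_f(m)\le S_f(m^2)\qquad\text{and}\qquad T_f(Cm^7)\ge \sqrt{S_f(m)},
\]
where $C$ is an absolute constant (Theorem~\ref{thm:length}).
This characterizes the functions for which convergence takes polynomially many steps.
Under the two assumptions on $f$ above, we also find initial assignments from which \emph{every} route to stability takes $2^{m^{\Omega(1)}}$ jumps (Theorem~\ref{thm:allexp}).
Lastly, Bullinger and Suksompong conjectured that the dynamics with non-negative utilities and an acyclic friendship graph can take exponential time on topologies with a constant number of components.
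We confirm this with binary utilities and a single component (Proposition~\ref{prop:conjecture}).

\subsection{Related Work}

Our work draws on research in coalition formation, local search, and additive combinatorics.

Firstly, the potential function argument for symmetric utilities goes back to \citet{BJ02}, and \citet{GS19} proved \PLS-completeness results for symmetric additively separable hedonic games.
For TDGs, \citet{DEKS24} established the hardness of finding individually rational assignments.
That problem is trivial for identical agents, whose utilities are never negative.
Jump stability on graphs has also been studied under anonymous preferences \citep{DESV26} and in distance preservation games, where symmetric preferences lead to convergence in polynomial time \citep{DEGKS26}.
We are not aware of an earlier superpolynomial lower bound or \PLS-hardness result for jump stability in symmetric TDGs with small integer utilities.

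Secondly, the class \PLS\ is due to \citet{JPY88}.
Our Lemma~\ref{lem:layered} uses the well-known idea of two copies of a circuit that take turns \citep{Kre89,SY91}.
We need a version in which the objective is lexicographic.
Lexicographic objectives were studied by \citet{ST25}, who allow a single clause or edge per priority level; \textsc{Max Cut} is then easy, whereas we allow an entire quadratic polynomial per level.
Our representation of a variable by a sorted row of bits is the unary, or domain wall, encoding \citep{Cha19}.
Exponentially long improving sequences for weighted quadratic functions are classical \citep{HL88}.

Thirdly, it is known that sums of small fractions can act like large numbers.
\citet{Woj18} used this to prove strong NP-hardness of number problems with rational inputs.
Closer to our work, \citet{KE24} obtained a superpolynomial lower bound for local search in proportional approval voting from tiny combinations of unit fractions; the \PLS\ complexity of that procedure is the subject of a recent preprint \citep{PAV26}.
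In an election, many voters can contribute to the interaction between the same two candidates.
In a TDG with identical agents, two nodes interact through a single value of~$f$.
Overcoming this restriction without creating unintended stable assignments is the main task of our reduction.

Finally, $S_f$ is the size of an iterated sumset.
\citet{HRR22} proved lower bounds for such sumsets under higher convexity, which we apply in Proposition~\ref{prop:examples}.

\section{Preliminaries}\label{sec:prelim}

Write $[k]:=\{1,\dots,k\}$.
A TDG has a set $N=[n]$ of \emph{agents}, \emph{inherent utilities} $u_i(j)\in\mathbb R$ for distinct $i,j\in N$, a simple undirected \emph{topology graph} $G$ with node set $V$ and $|V|>n$, and a strictly decreasing \emph{distance factor function} $f\colon\mathbb Z_{\ge1}\to\mathbb R_{>0}$.
An \emph{assignment} is an injective map $\lambda\colon N\to V$, and it gives agent~$i$ the utility
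\[
u_i(\lambda):=\sum_{j\ne i}f\bigl(d_G(\lambda(i),\lambda(j))\bigr)\cdot u_i(j).
\]
Here $d_G$ is the shortest-path distance, and agents in other components contribute~$0$.
The \emph{friendship graph} has an arc from $i$ to $j$ whenever $u_i(j)>0$.

\begin{definition}
A move of an agent to an empty node is a \emph{beneficial jump} if it strictly increases her utility.
An assignment without a beneficial jump is \emph{jump stable}.
\end{definition}

The agents are \emph{identical} if $u_i(j)=1$ for all $i\ne j$.
Unless stated otherwise, agents are identical and $G$ is connected.
The function $f$ is fixed, so an instance is a pair $(G,n)$.
For $X\subseteq V$, let
\[
\Phi(X):=\sum_{\{v,w\}\subseteq X}f(d_G(v,w)),
\]
where the sum ranges over pairs of distinct nodes.
The \emph{potential} of $\lambda$ is $\Phi(\lambda(N))$.
A jump changes the potential by exactly the gain of the jumping agent, so it is beneficial if and only if it increases the potential.

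Let $T_f(m)$ be the maximum length of a sequence of beneficial jumps in an instance with at most $m$ nodes, and let
\[
S_f(m):=\bigl|\{f(k_1)+\dots+f(k_m)\colon k_1,\dots,k_m\in[m]\}\bigr|.
\]
Both functions are non-decreasing, and $S_f(m)\le\binom{2m-1}{m}\le4^m$.

\begin{definition}
A distance factor function $f$
\begin{itemize}
\item is \emph{rich} if there is $\varepsilon>0$ such that $S_f(m)\ge2^{m^\varepsilon}$ for all sufficiently large $m$;
\item has \emph{polynomial gaps} if there is a positive integer $c$ such that $f(k)-f(k+1)\ge(k+1)^{-c}$ for all~$k$;
\item has \emph{polynomial height} if $f(k)$ is a fraction that is computable in time polynomial in~$k$ and whose denominator is bounded by a polynomial in~$k$.
\end{itemize}
\end{definition}

Polynomial height implies polynomial gaps, since $f$ is strictly decreasing.

We reduce from the \PLS-complete problem \textsc{LocalOpt} \citep{JPY88,DP11}.
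Its input consists of Boolean circuits for a map $\suc\colon\{0,1\}^p\to\{0,1\}^p$ and a map $\val$ from $\{0,1\}^p$ to non-negative integers written in binary.
A solution is a string $a$ with $\val(\suc(a))\le\val(a)$.
A reduction consists of a polynomial-time map on instances and a polynomial-time map that turns every solution of the new instance into a solution of the original one.
In a reduction \emph{with polynomial advice}, these maps may also read a string of polynomial length that depends only on the input length.

\section{Warm-Up: Counting Sums}\label{sec:warmup}

Since the potential never repeats a value, few sums imply fast convergence.

\begin{proposition}\label{prop:upper}
For any distance factor function, $T_f(m)\le S_f(m^2)$.
More generally, with symmetric utilities in $\{-1,0,1\}$ on any topology with at most $m$ nodes, every sequence of beneficial jumps has length at most $(m^2\cdot S_f(m^2))^2$.
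\end{proposition}

\begin{proof}
For $0\le t<m^2$, there are at most $S_f(m^2)$ distinct sums of exactly $t$ values from $f(1),\dots,f(m)$, as we may add $m^2-t$ copies of $f(1)$ to each of them.
For identical agents, the potential is such a sum with $t=\binom n2$.
In the general case, each beneficial jump increases $\frac12\sum_iu_i(\lambda)$, which is a difference of two such sums.
\end{proof}

The size of $S_f$ is sensitive to small changes in~$f$, as the following examples show.

\begin{proposition}\label{prop:examples}
The following statements hold.
\begin{enumerate}[(a)]
\item For rational $s>0$, the function $f(k)=k^{-s}$ is rich and has polynomial gaps. If $s$ is an integer, it has polynomial height.
\item Let $2^{t(k)}$ be the least power of two that is at least $k^2$, and let $f(k)$ be $1/k$ rounded up to a multiple of $2^{-t(k)}$. Then $f$ is strictly decreasing and $S_f(m)\le2m^3$.
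\item If, for every $j\ge1$, the $j$-th forward difference of $f$ is everywhere non-zero with sign $(-1)^j$, then $S_f$ grows faster than every polynomial. This applies to $k^{-s}$ and $\exp(-sk)$ for all real $s>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For a set $P$ of primes up to $m$, consider the sum $\sum_{p\in P}p^{-s}+(m-|P|)\cdot f(1)$.
If $s$ is an integer, its denominator in lowest terms is $\prod_{p\in P}p^s$.
Otherwise, $1$ and the numbers $p^{-s}$ are linearly independent over $\mathbb Q$ \citep{Bes40}.
In both cases the sum determines $P$, and there are at least $\sqrt m$ primes up to $m$ when $m$ is large.
Moreover, $f(k)-f(k+1)\ge s(k+1)^{-s-1}$. The statement on height is immediate.

(b) We have $f(k+1)<\frac1{k+1}+\frac1{(k+1)^2}<\frac1k\le f(k)$.
Every sum counted by $S_f(m)$ is a multiple of $2^{-t(m)}$ in $(0,m]$, and $2^{t(m)}\le2m^2$.

(c) Let $B=\{f(m),\dots,f(1)\}$, listed in increasing order.
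All iterated differences of this list are positive.
For such a set and each fixed $j\ge2$, \citet[Theorem~1.3]{HRR22} show that adding $2^j$ elements of $B$ and subtracting $2^j-1$ elements of $B$ produces $\Omega(m^{j+1})$ distinct values.
For $m\ge2^j$, the number of these values is at most $S_f(m)^2$.
\end{proof}

Our lower bounds start from the fact that a large set of reals has differences at many scales.

\begin{lemma}\label{lem:scales}
Let $\kappa\ge2$ and $r\ge1$ be integers, and let $X\subseteq\mathbb R$ be finite with $|X|>\kappa^{r-1}$.
There are positive numbers $g_1,\dots,g_r$, each a difference of two elements of $X$, such that $g_\ell\ge\kappa g_{\ell+1}$ for all $\ell<r$.
\end{lemma}

\begin{proof}
Let $g_1=\max X-\min X>0$.
If $r>1$, cover $X$ by $\kappa$ intervals of length $g_1/\kappa$.
One of them contains more than $\kappa^{r-2}$ elements of $X$, and we apply induction to these elements.
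\end{proof}

\section{Computing Stable Assignments}\label{sec:hard}

We now show that identical agents can solve arbitrary local search problems.

\begin{theorem}\label{thm:main}
Let $f$ be rich and have polynomial gaps.
Finding a jump stable assignment of identical agents on a connected topology is \PLS-hard under reductions with polynomial advice.
If $f$ also has polynomial height, the problem is \PLS-complete, without advice.
In particular, it is \PLS-complete for $f(k)=1/k$, and for $f(k)=k^{-s}$ with any positive integer~$s$.
\end{theorem}

At a high level, we first turn a \textsc{LocalOpt} instance into a quadratic function of Boolean variables.
Any sufficiently fast decreasing sequence of weights can be used in this function (Lemma~\ref{lem:layered}), and richness supplies such a sequence, with each weight being a long signed sum of values of~$f$ (Lemma~\ref{lem:ladder}).
We then build a topology that is almost full, and let the positions of the empty nodes carry the information (Lemma~\ref{lem:embed}).

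A pair of nodes can contribute only one term of a weight.
We therefore represent each variable by a long row of nodes, and distribute the terms so that every node of one row meets each term exactly once in the other row.
A variable is flipped one node at a time.
While this happens, the terms do not cancel, and the other rows feel forces that may be exponentially larger than the weights.
Two penalties, which vanish along the intended moves, ensure that these forces create no additional stable assignments.

\subsection{Layered Programs}

A \emph{layered program} is a list $Q_1,\dots,Q_r$ of multilinear polynomials of degree at most two, with integer coefficients, in variables $y_1,\dots,y_q\in\{0,1\}$.
We call the polynomials \emph{layers} and require the last layer to be $\sum_vy_v$.
Flipping a variable is \emph{improving} if it increases $(Q_1,\dots,Q_r)$ lexicographically, and a state $y$ without an improving flip is a \emph{local optimum}.
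We denote by $W$ the sum of the absolute values of all coefficients.

\begin{lemma}\label{lem:layered}
\textsc{LocalOpt} reduces to finding a local optimum of a layered program in which $q$, $r$, and $W$ are polynomially bounded.
\end{lemma}

\begin{proof}
Combine $\suc$ and $\val$ into one circuit whose gates $1,\dots,J$ are in topological order.
We may assume that every gate has two inputs, every input bit feeds some gate, and every output bit is a gate.
A \emph{wire} is an input bit or a gate.

We use two copies $\alpha\in\{0,1\}$ of the circuit.
Copy $\alpha$ has a \emph{register} $a^\alpha\in\{0,1\}^p$, \emph{gate variables} $z^\alpha_{j,b,b'}$, and \emph{match variables} $t^\alpha_{i,b}$, where $j\in[J]$, $i\in[p]$, and $b,b'\in\{0,1\}$.
One further variable $s$ selects a copy, called the \emph{holder}; write $h^1=s$ and $h^0=1-s$.
Let $Z^\alpha$ and $T^\alpha$ be the sums of the gate variables and of the match variables of copy~$\alpha$.

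For a wire $\chi$, we define an affine form $[\chi=b]^\alpha$.
For the $i$-th input bit, $[a_i=1]^\alpha$ is $a_i^\alpha$ and $[a_i=0]^\alpha$ is $1-a_i^\alpha$.
For gate~$j$, the form is the sum of those $z^\alpha_{j,b',b''}$ for which the gate outputs $b$ on input $(b',b'')$.
Every gate or match variable has two \emph{requirements}.
Those of $z^\alpha_{j,b,b'}$ are $[\chi=b]^\alpha$ and $[\chi'=b']^\alpha$, where $\chi,\chi'$ are the inputs of gate~$j$.
Those of $t^\alpha_{i,b}$ are $[a_i=b]^\alpha$ and $[\suc_i=b]^{1-\alpha}$.
The layers are as follows, in this order.
\begin{enumerate}[(L1)]
\item One layer $-y(2-\rho-\rho')$ for every gate or match variable $y$, where $\rho,\rho'$ are its requirements. Gate variables come first, ordered by gate.
\item $\sum_\alpha h^\alpha Z^\alpha$.
\item One layer $\sum_\alpha h^\alpha[\chi=1]^\alpha$ for every bit $\chi$ of $\val$, starting from the most significant.
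\item $\sum_\alpha(1-2h^\alpha)T^\alpha$.
\item $\sum_\alpha Z^\alpha(2T^\alpha-2p+1)$.
\item $\sum_{\alpha,i,b}[a_i=b]^\alpha\,[\suc_i=b]^{1-\alpha}$.
\item The sum of all variables.
\end{enumerate}
The size bounds are clear.

Suppose that the layers in (L1) for the gates up to $j$ vanish.
By induction on the gates, each of these gates has at most one variable on in each copy, and such a variable describes the correct evaluation of the gate on that copy's register.
Hence, in any state, the requirements in the first non-zero layer of (L1) lie in $\{0,1\}$, so this layer is negative.
Turning its variable off does not affect earlier layers and is therefore improving.
Call a state \emph{consistent} if all layers in (L1) vanish, and call copy $\alpha$ \emph{complete} if $Z^\alpha=J$.
In a consistent state, an incomplete copy can be \emph{extended} by turning on the correct variable of its first unevaluated gate, which preserves consistency.

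Consider a local optimum, with holder $\alpha$ and other copy $\beta$.
It is consistent, as we just saw.
All flips below preserve consistency, and each time we name the first layer that changes.
The holder is complete, since extending it would increase (L2).
By (L4), we have $T^\alpha=0$, and $T^\beta$ is the number of positions in which $a^\beta$ agrees with $\suc(a^\alpha)$.

Assume that these strings differ in position~$i$, so $2T^\beta-2p+1<0$.
If $Z^\beta>0$, turn off the variable of the last evaluated gate of copy~$\beta$.
No variable that is on requires it, because $T^\alpha=0$, and (L5) increases.
If $Z^\beta=0$, flip $a_i^\beta$.
No variable that is on requires it, and (L6) increases.
Both cases are impossible, so $a^\beta=\suc(a^\alpha)$ and $T^\beta=p$.
Now copy $\beta$ is complete, since extending it would increase (L5).
Flipping $s$ therefore leaves (L1) and (L2) unchanged, and replaces the bits of $\val(a^\alpha)$ in (L3) by those of $\val(a^\beta)$.
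As this flip is not improving, $\val(\suc(a^\alpha))\le\val(a^\alpha)$.
The register of the holder is thus a solution.
\end{proof}

\subsection{Choosing the Distances}

We need distances that provide a strong penalty, a weaker penalty, and many tiny weights.
All of them will lie within a factor of two of each other, so the triangle inequality will not restrict their use.

\begin{definition}\label{def:ladder}
Let $\kappa\ge2$ be an integer.
A \emph{$\kappa$-ladder} consists of an integer $R\ge2$, four distances $L,k_0,k_+,k_-$, and $\kappa$ lists of terms of the form $+e(k)$ or $-e(k)$, where $e(k):=f(k)-f(L)$.
All distances involved lie in $\{R,\dots,2R-1\}$.
With $\Lambda:=-e(k_0)$ and $\gamma:=\Lambda/\kappa$, we require that
\begin{enumerate}[(i)]
\item $\Lambda>0$, $e(k_+)\ge\kappa\Lambda$, and $e(k_-)\le-\kappa\Lambda$;
\item all terms and all partial sums of each list lie in $[-\gamma,\gamma]$;
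\item the totals $g_1,\dots,g_\kappa$ of the lists are positive, $\gamma\ge\kappa g_1$, and $g_\ell\ge\kappa g_{\ell+1}$ for $\ell<\kappa$.
\end{enumerate}
The \emph{size} of the ladder is $R$ plus the total length of the lists.
\end{definition}

A ladder is specified by signs and integers alone, even when $f$ takes irrational values.

\begin{lemma}\label{lem:ladder}
If $f$ is rich and has polynomial gaps, then for every $\kappa\ge2$ there is a $\kappa$-ladder of size polynomial in~$\kappa$.
If $f$ also has polynomial height, such a ladder can be computed in time polynomial in~$\kappa$.
\end{lemma}

\begin{proof}
Let $m=\kappa^C$, where the integer $C$ is sufficiently large in terms of~$f$.
For $I\subseteq[m]$, let $\sigma(I)$ be the number of distinct values $\sum_{k\in I}\mu_kf(k)$ with $\mu_k\in\{0,\dots,m\}$, and let $\spr(I):=\max_{k\in I}f(k)-\min_{k\in I}f(k)$.
We have $\log_2\sigma([m])\ge\log_2S_f(m)\ge m^\varepsilon$.
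Since $\sigma(I\cup I')\le\sigma(I)\sigma(I')$ for disjoint sets, every partition of $I$ into $t$ parts has a part $I'$ with $\log\sigma(I')\ge\frac1t\log\sigma(I)$.
We pass to such a part three times.

First, partition $[m]$ according to the ranges $\{R,\dots,2R-1\}$, where $R$ is a power of two, and let $I_0$ be the chosen part.

Next, given a set $I$ with smallest element $a$ and largest element $b>a$, define
\[
\rho(k):=\min\{f(a)-f(k),\,f(k)-f(b)\}\in[m^{-c},f(1)]\qquad\text{for }k\in I\setminus\{a,b\}.
\]
Partition $I$ into $\{a\}$, $\{b\}$, and classes of the remaining elements.
The class of $k$ is determined by $\lfloor\log_{1+1/\kappa}\rho(k)\rfloor$ and by which of the two expressions attains the minimum.
There are $O(\kappa\log m)$ parts, and every class $I'$ satisfies
\begin{equation}\label{eq:isolate}
f(a)-f(k)\ge\kappa\cdot\spr(I')\quad\text{and}\quad f(k)-f(b)\ge\kappa\cdot\spr(I')\qquad\text{for all }k\in I'.
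\end{equation}
Apply this step to $I_0$ to obtain $I_1$, and to $I_1$ to obtain $I_2$.
For large $C$, each chosen part $I_j$ satisfies
\[
\log_2\sigma(I_j)\ge\frac{m^\varepsilon}{O(\kappa^2\log^3m)}>\log_2(4m^4\kappa^\kappa).
\]
A singleton has $\sigma=m+1$, so each $I_j$ has at least two elements.
In particular, $R\ge2$, both steps are well-defined, and $I_1$ and $I_2$ are classes.

Choose any $L\in I_2$, and let $k_0=\max I_1$, $k_+=\min I_0$, and $k_-=\max I_0$.
By \eqref{eq:isolate} for $I_2\subseteq I_1$, we have $0<\kappa\cdot\spr(I_2)\le\Lambda\le\spr(I_1)$.
Hence $|e(k)|\le\gamma$ for $k\in I_2$, and (i) follows from \eqref{eq:isolate} for $I_1\subseteq I_0$.

Let $X$ be the set of values $\sum_{k\in I_2}\mu_ke(k)$ with $\mu_k\in\{0,\dots,m\}$.
Since $\sum_k\mu_k$ takes at most $2m^2$ values, $|X|\ge\sigma(I_2)/(2m^2)$.
Moreover, $X\subseteq[-m^2\gamma,m^2\gamma]$, so some interval of length $\gamma/\kappa$ contains at least $|X|/(2m^2\kappa)>\kappa^{\kappa-1}$ elements of~$X$.
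Applied to these elements, Lemma~\ref{lem:scales} yields numbers $g_1,\dots,g_\kappa$ satisfying (iii).
Each is a sum of at most $m^2$ terms $\pm e(k)$ with $k\in I_2$.

To obtain (ii), order the terms greedily, always choosing a term whose product with the current partial sum is non-positive.
This keeps the partial sums in $[-\gamma,\gamma]$.
If no such term is left, the remaining terms have a common sign, and the partial sums move monotonically to $g_\ell\in[0,\gamma]$.

Finally, suppose that $f$ has polynomial height.
Enumerate all $R,L,k_0,k_+,k_-\le m$ in the required ranges that satisfy (i).
For each choice, let $K$ be the set of $k\in\{R,\dots,2R-1\}$ with $|e(k)|\le\gamma$, and compute the non-negative generator $g$ of the subgroup of $\mathbb Q$ generated by $\{e(k)\colon k\in K\}$.
By the existence proof, some choice satisfies $0<\kappa^\kappa g\le\gamma$.
For this choice, set $g_\ell=\kappa^{\kappa-\ell}g$, and use the extended Euclidean algorithm to write $g_\ell=\sum_{k\in K}\mu_ke(k)$ with integers~$\mu_k$.

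It remains to make these coefficients small.
Write $e(k)=p_k/q_k$, where $|p_k|$ and $q_k>0$ are polynomially bounded integers, and fix $k^*\in K$ with $p_{k^*}\ne0$.
As $q_kp_{k^*}\cdot e(k)=p_kq_{k^*}\cdot e(k^*)$, we can reduce every $\mu_k$ with $k\ne k^*$ modulo $q_k|p_{k^*}|$ and compensate in $\mu_{k^*}$.
Afterwards, $|\mu_{k^*}|\le q_{k^*}\gamma\,(1+\sum_{k\ne k^*}|\mu_k|)$ is polynomially bounded too, since $\gamma\le f(1)$.
We then order the terms as above.
\end{proof}

\subsection{Building the Topology}

The next lemma confines the empty nodes to a prescribed set of \emph{sites} and gives us exact control over the potential there.

\begin{lemma}\label{lem:embed}
Let $f$ have polynomial gaps.
Suppose that we are given, in unary, an integer $R\ge2$, a set $A$ of sites, a distance $D(a,b)\in\{R,\dots,2R-1\}$ for each unordered pair of sites, and integers $\mu_1(a),\dots,\mu_{2R-1}(a)$ with sum zero for each site~$a$.
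Let $\theta_a:=\sum_k\mu_k(a)f(k)$.
In polynomial time, one can construct a connected graph with node set $V\supseteq A$ such that the following holds in the game with $|V|-h$ identical agents, for every $1\le h\le|A|$.
\begin{enumerate}[(a)]
\item Every jump from a site to an empty node outside $A$ is beneficial, and no jump from a node outside $A$ to an empty site is.
\item If the set $H$ of empty nodes is contained in $A$, then the potential is
\[
\const+\sum_{\{a,b\}\subseteq H}f(D(a,b))+\sum_{a\in H}\theta_a,
\]
where the constant does not depend on~$H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define the \emph{centrality} of a node as $\cen(v):=\sum_{w\ne v}f(d_G(v,w))$.
In any connected graph,
\begin{equation}\label{eq:holes}
\Phi(V\setminus H)=\Phi(V)-\sum_{v\in H}\cen(v)+\Phi(H).
\end{equation}
We first fix the distances between sites, then the centralities of the sites, and finally make all other nodes much more central.

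Join every two sites $a,b$ by a new path of length $D(a,b)$.
For each site $a$ and each $k\in[2R-2]$, attach to $a$ a new path of length~$k$, and call its other endpoint $w_{a,k}$.
Let $B$ be the resulting graph.
Add a node $z$, and join it to every node of $B$ outside $A$ by a new path of length $R-1$.
Sites now have distance $R$ from $z$, the other nodes of $B$ have distance $R-1$, and all remaining nodes are closer.
In particular, every node is within distance $2R-1$ of every site.
A shortest path between two nodes of $B$ either stays in $B$ or visits~$z$, and a path in $B$ between two sites through a third site has length at least $2R$.
Therefore, for distinct sites $a,b$,
\begin{equation}\label{eq:dist}
d(a,b)=D(a,b),\qquad d(a,w_{a,k})=k,\qquad d(b,w_{a,k})=\min\{D(a,b)+k,\,2R-1\}.
\end{equation}

A \emph{clone} of a node is a new node with the same neighbors.
Adding a clone changes no existing distance, and the clone has the same distance as its original from every other node.
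Let $n_k(a)$ be the current number of nodes at distance $k$ from site~$a$.
We make $n_k(a)+\mu_k(a)$ independent of $a$ in two rounds.
In the first round, for all $k\le R$ and all sites $a$, add
\[
\max_{b\in A}\bigl(n_k(b)+\mu_k(b)\bigr)-\bigl(n_k(a)+\mu_k(a)\bigr)
\]
clones of $w_{a,k}$.
By \eqref{eq:dist}, these clones have distance greater than $R$ from all other sites, so we reach the goal for all $k\le R$.
In the second round, do the same for $R<k\le2R-2$, using the updated counts.
These clones have distance exactly $2R-1$ from all other sites, so we reach the goal for all $k\le2R-2$.
It then also holds for $k=2R-1$, because $\sum_k(n_k(a)+\mu_k(a))$ is the number of nodes minus one.
Both rounds add polynomially many nodes, and now $\cen(a)+\theta_a$ is the same for all sites.

Let $m_0$ be the current number of nodes.
Attach $U:=(m_0+|A|+1)\lceil f(1)\rceil(R+1)^c$ leaves to~$z$, where $c$ is the exponent in the definition of polynomial gaps.
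The leaves have distance $R+1$ from every site, so $\cen(a)+\theta_a$ is still independent of~$a$.
Together with \eqref{eq:holes} and \eqref{eq:dist}, this proves~(b).
Every node $v\notin A$ is within distance $R$ of all the leaves.
Thus, for every site $a$,
\[
\cen(v)-\cen(a)\ge(U-1)f(R)-Uf(R+1)-m_0f(1)\ge|A|\cdot f(1).
\]
A jump from $a$ to $v$ replaces $v$ by $a$ in $H$, which lowers $\Phi(H)$ by at most $(h-1)f(1)$.
By \eqref{eq:holes}, this jump increases the potential, and the reverse jump decreases it.
This proves~(a).
\end{proof}

\subsection{The Reduction}

With the three lemmas in hand, we can prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a layered program from Lemma~\ref{lem:layered}.
Let $\kappa>\max\{20q,r,W\}$ be a polynomially bounded integer that depends only on the input length, and take a $\kappa$-ladder from Lemma~\ref{lem:ladder}.
This ladder is the only advice.
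Define
\[
Q(y):=\sum_{\ell=1}^rg_\ell Q_\ell(y)=\const+\sum_v\omega_vy_v+\sum_{v<w}\omega_{vw}y_vy_w,
\]
and set $\omega_{wv}:=\omega_{vw}$.
Every flip changes some layer, and $g_\ell>Wg_{\ell+1}$.
Hence a flip increases $Q$ if it is improving and decreases $Q$ otherwise.
In particular, the quantity
\[
\partial_v(y):=\omega_v+\sum_{w\ne v}\omega_{vw}y_w,
\]
which is the gain from changing $y_v$ from $0$ to $1$, is never zero.
All $\omega_v$ and $\omega_{vw}$ have absolute value at most $Wg_1\le\gamma$.

\medskip\noindent\emph{Spreading out the weights.}
For $v<w$, concatenate at most $W$ lists of the ladder or their negatives to obtain a list with total $\omega_{vw}$.
Its partial sums lie in $[-2\gamma,2\gamma]$.
Let $M\ge4$ be a polynomially bounded even integer that exceeds twice the length of each such list.
Define distances $k^{vw}_t$ for $t\in\mathbb Z_M$ as follows.
If the $j$-th term is $+e(k)$, set $k^{vw}_{2j}=k$, and if it is $-e(k)$, set $k^{vw}_{2j-1}=k$.
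Set all other entries, including $k^{vw}_0$, to~$L$.
The numbers $\eta^{vw}_t:=(-1)^te(k^{vw}_t)$ are then the terms of the list, interspersed with zeros.
Consequently,
\begin{equation}\label{eq:eta}
|\eta^{vw}_t|\le\gamma,\qquad\sum_{t\in\mathbb Z_M}\eta^{vw}_t=\omega_{vw},\qquad\Bigl|\sum_{t\in I}\eta^{vw}_t\Bigr|\le5\gamma\ \text{ for every cyclic interval }I.
\end{equation}
For the last bound, an interval that does not wrap around contributes at most $4\gamma$, and any other interval is the complement of such an interval.

\medskip\noindent\emph{Rows.}
Replace each variable $y_v$ by a \emph{row} $x_v$ of bits $x_{v,1},\dots,x_{v,2M}$.
Let $\bar\imath:=2M+1-i$, and write $i\sim j$ if $i$ and $j$ are both at most $M$ or both greater than~$M$.
Let $P_{ij}:=e(k_+)$ if $i+j$ is even and $P_{ij}:=-e(k_-)$ otherwise, so that $P_{ij}\ge\kappa\Lambda$.
Our objective is $E:=\Esim-\Lambda\Elock-\Eord$, where
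\begin{align*}
\Esim(x)&:=\sum_v\sum_i\omega_vx_{v,i}+\sum_{v<w}\ \sum_{i\sim j}\eta^{vw}_{j-i}\,x_{v,i}x_{w,j},\\
\Elock(x)&:=\sum_{v<w}\ \sum_{i=1}^M(x_{v,i}-x_{v,\bar\imath})(x_{w,i}-x_{w,\bar\imath}),\\
\Eord(x)&:=\sum_v\sum_{i<j}P_{ij}(1-x_{v,i})x_{v,j}.
\end{align*}
The sum over $i\sim j$ ranges over ordered pairs, and $j-i$ is read modulo~$M$.

\medskip\noindent\emph{The game.}
Create a site $(v,i)$ for each of the $2Mq$ bits, together with $2Mq$ \emph{spare} sites.
Set
\[
D\bigl((v,i),(w,j)\bigr):=\begin{cases}
k_+&\text{if $v=w$, $i\ne j$, and $i+j$ is even;}\\
k_-&\text{if $v=w$ and $i+j$ is odd;}\\
k_0&\text{if $v<w$ and $j\in\{i,\bar\imath\}$;}\\
k^{vw}_{j-i}&\text{if $v<w$, $i\sim j$, and $i\ne j$,}
\end{cases}
\]
and let all other pairs of sites have distance~$L$.
The cases are disjoint because $i\not\sim\bar\imath$.
Since $M$ is even and $i+\bar\imath$ is odd, the coefficient of $x_{v,i}x_{w,j}$ in $E$ is $(-1)^{i+j}e(D((v,i),(w,j)))$ for every pair of bits.

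Let $o_a\in\{0,1\}$ indicate that site $a$ is empty.
We read the bits from an assignment by setting $x_{v,i}=o_{(v,i)}$ for even~$i$ and $x_{v,i}=1-o_{(v,i)}$ for odd~$i$.
This substitution cancels the signs and gives
\[
E=\const+\sum_{\{a,b\}}e(D(a,b))\,o_ao_b+\sum_a\theta_ao_a.
\]
Here $\theta_a=0$ for spare sites.
Each other $\theta_a$ is an explicit integer combination of the numbers $e(k)=f(k)-f(L)$ with polynomially bounded coefficients, so it has the form required in Lemma~\ref{lem:embed}.
Apply that lemma with $h=2Mq$ to obtain our instance.
Whenever all empty nodes are sites, the potential equals $E(x)$ plus a constant, as the number of pairs of empty nodes is fixed.
In such an assignment, the number of empty spare sites equals the number of occupied non-spare sites, and vice versa.
Hence every single bit can be flipped by a jump to or from a spare site.

\medskip\noindent\emph{Analysis.}
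Let $|x_v|$ be the number of ones in row~$v$, let $d_v$ be the number of ones in positions greater than $|x_v|$, and let $d:=\max_vd_v$.
A row is \emph{sorted} if $d_v=0$, that is, if its ones precede its zeros.
It is \emph{active} if it is not constant.
The penalty $\Eord$ is zero if all rows are sorted, and is at least $\kappa\Lambda$ otherwise.

Row $w$ differs from a sorted row in $2d_w$ positions, and the ones of a sorted row form an interval in each half.
By \eqref{eq:eta}, flipping a single bit of $x$ therefore changes
\begin{equation}\label{eq:noise}
\Esim\ \text{ by at most }\ q(5+2d)\gamma,\qquad\text{and}\qquad\Elock\ \text{ by at most }\ q.
\end{equation}
If row $v$ is sorted and every other row $w$ is constant with value $y_w$, then both penalties vanish, and \eqref{eq:eta} gives
\begin{equation}\label{eq:linear}
E(x)=|x_v|\cdot\partial_v(y)+(\text{a term independent of }x_v).
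\end{equation}

Now consider a jump stable assignment.
All empty nodes are sites, since otherwise some site is occupied and Lemma~\ref{lem:embed}(a) yields a beneficial jump.
So no flip of a single bit increases~$E$.

\begin{claim}\label{cl:sorted}
All rows are sorted.
\end{claim}
\renewcommand\qedsymbol{$\vartriangleleft$}
\begin{proof}
Suppose that $d\ge1$, and take a row $v$ with $d_v=d$.
Its last one is in a position at least $|x_v|+d$, and so is preceded by at least $d$ zeros.
Turning this bit off lowers $\Eord$ by at least $d\kappa\Lambda$.
By \eqref{eq:noise}, $E$ increases by at least $d\kappa\Lambda-q\Lambda-7qd\gamma>0$, a contradiction.
\end{proof}

\begin{claim}\label{cl:lock}
At most one row is active.
\end{claim}
\begin{proof}
Let $\delta_v:=\min\{|x_v|,2M-|x_v|\}$.
For a sorted row and $i\le M$, the difference $x_{v,i}-x_{v,\bar\imath}$ is $1$ if $i\le\delta_v$ and $0$ otherwise.
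Thus, when all rows are sorted,
\begin{equation}\label{eq:lock}
\Elock(x)=\sum_{v<w}\min\{\delta_v,\delta_w\}.
\end{equation}
Suppose that at least two rows are active, and take an active row $v$ with minimum $\delta_v$.
One flip keeps this row sorted and lowers $\delta_v$ by one.
It lowers $\Elock$ by at least one, so $E$ increases by at least $\Lambda-5q\gamma>0$, a contradiction.
\end{proof}
\renewcommand\qedsymbol{$\square$}

If exactly one row $v$ were active, we could move $|x_v|$ in either direction, and one direction would increase $E$ by \eqref{eq:linear}.
Hence all rows are constant and encode a state~$y$.
By \eqref{eq:linear} again, $\partial_v(y)<0$ whenever $y_v=0$, and $\partial_v(y)>0$ whenever $y_v=1$.
So $y$ is a local optimum of the layered program, and Lemma~\ref{lem:layered} turns it into a solution of the \textsc{LocalOpt} instance.

Given the ladder, the construction handles only integers and runs in polynomial time.
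If $f$ has polynomial height, Lemma~\ref{lem:ladder} computes the ladder, so no advice is needed.
The problem then also belongs to \PLS, because there are polynomially many jumps, and the potential becomes an integer of polynomial length after multiplication by the denominators of $f(1),\dots,f(|V|)$.
The last statement of the theorem follows from Proposition~\ref{prop:examples}(a).
\end{proof}

\section{Dynamics}\label{sec:dynamics}

We now ask how long the agents need to reach stability on their own.
There are two versions of this question:
\begin{itemize}
\item How long can \emph{some} sequence of beneficial jumps be?
\item Can it happen that \emph{every} sequence leading to a jump stable assignment is long?
\end{itemize}
For the first question, the counting bound from Section~\ref{sec:warmup} is tight up to polynomial changes in the argument and the value, with no assumption on~$f$.

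\begin{theorem}\label{thm:length}
There is an absolute constant $C$ such that, for any distance factor function and all $m\ge2$,
\[
T_f(m)\le S_f(m^2)\qquad\text{and}\qquad T_f(Cm^7)\ge\sqrt{S_f(m)}.
\]
In particular, the jump dynamics of identical agents converges in polynomially many steps on all connected topologies if and only if $S_f$ is polynomially bounded.
\end{theorem}

We again distribute each weight over many pairs of agents.
Since we only have to exhibit one sequence, no penalties are needed.
On the other hand, we have to use short and long distances together, which we do by arranging the agents around a ring.

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}.
For the lower bound, let $r:=\lceil\log_7S_f(m)\rceil$, so that $1\le r\le m$ and $3^r\ge\sqrt{S_f(m)}$.
Apply Lemma~\ref{lem:scales} with $\kappa=7$ to the sums counted by $S_f(m)$ to obtain $g_1,\dots,g_r$, and let $g_{r+1}:=0$.
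Write $\Delta_k:=f(k)-f(k+1)$.
Each of these sums has the form $mf(1)-\sum_{k<m}n_k\Delta_k$ with $n_k\in\{0,\dots,m\}$.
Hence each $g_\ell$ is an integer combination of $\Delta_1,\dots,\Delta_{m-1}$ with coefficients in $[-m,m]$.

Consider variables with values in $\{-1,1\}$, namely $x_0$ and four variables $a_\ell,b_\ell,c_\ell,x_\ell$ for each level $\ell\in[r]$.
Let
\begin{equation}\label{eq:F}
F:=\sum_{\ell=1}^rg_\ell\bigl(2x_{\ell-1}(a_\ell+b_\ell+c_\ell)+x_\ell(a_\ell-b_\ell+c_\ell)\bigr).
\end{equation}
Call a flip \emph{good} if it makes one of $a_\ell,b_\ell,c_\ell$ equal to $x_{\ell-1}$, or makes $x_\ell$ equal to the sign of $a_\ell-b_\ell+c_\ell$.
A good flip increases $F$ by at least $2g_\ell$ in the first case, and by at least $2g_\ell-12g_{\ell+1}>0$ in the second.

Let $\Pi_{r+1}$ be the empty sequence of flips, and let
\[
\Pi_\ell:=(a_\ell,\ x_\ell,\ \Pi_{\ell+1},\ b_\ell,\ x_\ell,\ \Pi_{\ell+1},\ c_\ell,\ x_\ell,\ \Pi_{\ell+1}).
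\]
Suppose that all variables at levels at least $\ell$ equal $\tau$, while $x_{\ell-1}=-\tau$.
Then $\Pi_\ell$ consists of good flips and ends with all these variables equal to $-\tau$.
This follows by downward induction on~$\ell$, because $a_\ell-b_\ell+c_\ell$ equals $-\tau$, $\tau$, and $-\tau$ after the flips of $a_\ell$, $b_\ell$, and $c_\ell$, respectively.
In particular, $\Pi_1$ is a sequence of at least $3^r$ good flips from a suitable initial state.

We now simulate $\Pi_1$ in a TDG.
For each variable $v$, create a group of agents $(v,p,i)$ with $p,i\in\mathbb Z_{2m}$.
The \emph{ring distance} $\rho$ of two agents is the cyclic distance between their coordinates $p$ in $\mathbb Z_{2m}$.
For each product $vw$ in \eqref{eq:F}, fix an order of its two variables, and write its coefficient as $\omega_{vw}=\sum_{k<m}\mu_k\Delta_k$ with integers $|\mu_k|\le2m$.
For each $k<m$, give the pair of agents $(v,p,i)$ and $(w,p',i')$ the sign of $\mu_k$ if
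\[
p'-p\equiv k-1\pmod{2m}\qquad\text{and}\qquad(i'-i)\bmod2m<|\mu_k|.
\]
All other pairs of agents get sign~$0$.
For each $k$, every agent of either group thus has exactly $|\mu_k|$ partners in the other group at ring distance $k-1$.

Give each agent two sites of her own, labeled $1$ and $-1$.
For two sites with labels $\tau,\tau'$ whose owners have ring distance $\rho$ and sign $\xi$, let $D=\rho+2$ if $\xi\tau\tau'=-1$, and $D=\rho+1$ otherwise.
The two sites of one agent have $D=1$.
As $\rho+1\le D\le\rho+2$ for all pairs, $D$ satisfies the triangle inequality.
Joining every two sites by a new path of length $D$ therefore yields a connected graph in which the sites have exactly these distances.
There are $O(m^3)$ sites and $O(m^7)$ nodes.

Place every agent on the site labeled with the value of her variable.
Two agents with sign $\xi$ on sites labeled $\tau,\tau'$ contribute $\frac12\xi\tau\tau'\Delta_{\rho+1}$ to each other's utility, plus a term independent of the labels.
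Suppose that all agents of each group $w\ne v$ use the same label $\tau_w$.
Then the utility of an agent of group $v$ on her site labeled $\tau$ is
\[
\const+\frac\tau2\sum_{w\ne v}\omega_{vw}\tau_w,
\]
where $\omega_{vw}=\omega_{wv}$ is the coefficient of $vw$ in $F$.
This holds regardless of the labels used within group~$v$.
Hence, whenever flipping $v$ increases $F$, the agents of group $v$ can move to their other sites one by one through beneficial jumps.
Following $\Pi_1$ gives at least $3^r\ge\sqrt{S_f(m)}$ such jumps.
\end{proof}

By Proposition~\ref{prop:examples}, the dynamics can take superpolynomially many steps for every power law and every exponential decay.
For the rounded reciprocal function, it always stops within $2m^6$ steps.

The second question is answered by the construction from Section~\ref{sec:hard}.
The result does not rely on any complexity assumption.

\begin{theorem}\label{thm:allexp}
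Let $f$ be rich and have polynomial gaps.
There is $\delta>0$ such that, for all sufficiently large~$m$, some game with identical agents on a connected topology with at most $m$ nodes has an assignment from which every sequence of beneficial jumps that ends in a jump stable assignment has length at least~$2^{m^\delta}$.
\end{theorem}

\begin{proof}
Identify $\{0,1\}^p$ with $\{0,\dots,2^p-1\}$, and let $\suc(a)=\min\{a+1,2^p-1\}$ and $\val(a)=a$.
The only solution of this \textsc{LocalOpt} instance is $2^p-1$.
In the program from Lemma~\ref{lem:layered}, start from a consistent state $y^0$ in which the holder is complete with register~$0$ and the other copy is not complete.

We first show that reaching a local optimum from $y^0$ takes at least $2^p-1$ improving flips.
Improving flips keep the state consistent, as the first non-zero layer in (L1) is always negative.
By (L2), they also keep the holder complete.
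The register of a complete copy cannot change without violating consistency.
We claim that whenever the other copy is complete, its register exceeds that of the holder by at most one.
Indeed, turning on one of its gate variables leaves (L2)--(L4) unchanged and changes (L5).
So this is improving only if $p$ of its match variables are on, in which case its register is the successor of the holder's register.
Flipping $s$ is improving only if both copies are complete and the register of the new holder is at least that of the old one, which also preserves the claim.
Hence the holder's register grows by at most one per flip.
In a local optimum, it equals $2^p-1$.

Next, build the TDG from the proof of Theorem~\ref{thm:main}.
Start from an assignment in which all empty nodes are sites and the rows are constant and encode~$y^0$.
By Lemma~\ref{lem:embed}(a), the empty nodes remain sites, so each beneficial jump flips at most two bits and increases~$E$.
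Call $x$ \emph{regular} if all rows are sorted and at most one is active.
One flip from a regular $x$ leads to $d\le1$.
By \eqref{eq:noise}, two flips therefore change $\Esim$ by at most $14q\gamma$ and $\Elock$ by at most~$2q$.
If the result has an unsorted row, $E$ drops by at least $\kappa\Lambda-2q\Lambda-14q\gamma>0$.
If all its rows are sorted but two are active, \eqref{eq:lock} shows that $E$ drops by at least $\Lambda-14q\gamma>0$.
Thus, $x$ stays regular.

At any time, let $y_v$ be the value that row $v$ had when it was last constant.
Since rows have length at least eight, a jump can change $y_v$ only if row $v$ was active just before it.
In particular, at most one coordinate of $y$ changes at a time.
Consider the maximal period of activity of row $v$ that precedes such a change.
Throughout this period, the other rows are constant and unchanged.
Meanwhile, $|x_v|$ moves from within two of one end of $\{0,\dots,2M\}$ to within two of the other end, and $E$ increases.
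By \eqref{eq:linear}, the change of $y_v$ is an improving flip.

In a jump stable assignment, $y$ is a local optimum, so at least $2^p-1$ jumps are needed to reach one.
The topology has $p^{O(1)}$ nodes, and the theorem follows by taking $p=\lfloor m^{\delta'}\rfloor$ for a small $\delta'>0$ and any $0<\delta<\delta'$.
\end{proof}

Finally, we leave the setting of identical agents.
\citet{BS24} showed that the dynamics converges when utilities are non-negative and the friendship graph is acyclic, but that it can take exponentially many steps.
Their topology has a growing number of components, and they conjectured that a constant number suffices.
The sequence $\Pi_1$ above confirms this.

\begin{proposition}\label{prop:conjecture}
For any distance factor function and any $r\ge1$, there is a TDG with $n=4r+1$ agents in which the jump dynamics can run for at least $3^r$ steps.
Its utilities are binary, its friendship graph is acyclic with out-degree at most three, and its topology has $2n+1$ nodes and diameter two.
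\end{proposition}

\begin{proof}
Create one agent for each variable in \eqref{eq:F}.
Agents $a_\ell,b_\ell,c_\ell$ have utility~$1$ for $x_{\ell-1}$, agent $x_\ell$ has utility~$1$ for $a_\ell,b_\ell,c_\ell$, and all other utilities are~$0$.
The topology has nodes $(v,1)$ and $(v,-1)$ for each variable~$v$, and one further node adjacent to all of them.
Nodes $(v,\tau)$ and $(w,\tau')$ are adjacent if the product $vw$ occurs in \eqref{eq:F} with a coefficient of sign $\tau\tau'$.
Place agent $v$ on $(v,\tau)$ when her variable has value~$\tau$.
Then each of $a_\ell,b_\ell,c_\ell$ is adjacent to her friend exactly when their values agree, and $x_\ell$ is adjacent to $\frac12(3+x_\ell(a_\ell-b_\ell+c_\ell))$ of her friends.
Non-adjacent friends are at distance two, so every good flip is a beneficial jump.
\end{proof}

\section{Discussion}

We have shown that distance by itself can make stability hard to attain.
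Under the reciprocal function, identical agents on an unweighted graph already capture all of \PLS.
For an arbitrary distance factor function, the number of distinct sums of its values decides whether identical agents always settle in polynomially many steps.

As is usual for \PLS-hardness, our results concern exact stability.
If identical agents jump only for a gain of at least $\eta>0$, they stop after at most $\binom n2f(1)/\eta$ jumps.
Rounding the reciprocal function, as in Proposition~\ref{prop:examples}(b), is another way to restore fast convergence.

Several questions remain.
Our topologies have nodes of large degree, and it would be interesting to know whether the hardness persists on graphs of bounded degree, on planar graphs, or on trees.
Theorem~\ref{thm:length} covers all distance factor functions, but Theorems~\ref{thm:main} and~\ref{thm:allexp} require polynomial gaps and so leave out exponential decay.
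One could also try to remove the advice for functions such as $f(k)=1/\sqrt k$.
Finally, the case where every agent has utility $-1$ for every other agent is a natural model of dispersion, and its complexity is not settled by our reduction.

\end{document}
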